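# Sharp override bounds for predictive stability filters under sporadic large disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive stability filters modify the inputs proposed by a human or a learning-based controller so that constraints hold and the closed loop is robustly asymptotically stable. We ask how often such a filter must override a controller that would stabilize the system by itself. We consider Lipschitz systems that admit a robust predictive control design with quadratic costs. The controller is unknown, has fading memory, and is locally exponentially stabilizing with overshoot $C$, rate $\lambda$ and settling time $\tau=\ln C/\ln(1/\lambda)$. We construct a single robustly stabilizing filter that, for every fixed $\lambda$ slower than the rate of the design, makes at most $(c_n+o(1))\tau$ overrides over an infinite horizon as $C\to\infty$. Here $n$ counts the disturbances above a threshold that is polynomially small in $C$, and
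$$c_0=4,\qquad c_{n+1}=c_n^2/(c_n-1).$$
If the input enters the linearized dynamics and the disturbance set is nontrivial, then for no $n$ does a deterministic, constraint-satisfying filter achieve a smaller worst-case constant. If $C$ and $\lambda$ are known, the optimal constant is $n+1$. Not knowing them therefore costs only $\ln n+O(1)$ settling times.

**Keywords:** Robust Model Predictive Control, Safety Filters, Input-to-State Stability, Competitive Analysis

## 1. Introduction

A safety filter sits between a controller and a plant and changes the proposed input when this is needed to satisfy the constraints, see Wabersich et al. (2023) for a survey. The predictive safety filter of Wabersich and Zeilinger (2021) makes this decision by searching for a backup trajectory, as in model predictive control (MPC). The predictive stability filter of Didier et al. (2024) also requires the cost of this trajectory to decrease, which gives robust asymptotic stability for arbitrary proposals. Both filters keep each single correction small. Neither bounds the number of corrections.

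This number matters when the controller is competent. In lane keeping, a driver who is displaced by a gust will return to the lane, but possibly with a delay or an overshoot that the filter's Lyapunov function does not allow. The assistance should end after a while and resume only after the next strong gust. A Lyapunov constraint need not behave in this way. Didier et al. (2024) observe interventions close to the steady state in simulation, and Section 5 shows that their filter can override a deadbeat controller at every step, even without disturbances. The underlying difficulty is that the filter does not know the driver. If it returns control too early, the next overshoot triggers it again. If it returns control too late, it has intervened needlessly.

In this work, we determine the best possible worst-case resolution of this trade-off for exponentially stabilizing controllers with fading memory, in the limit of large overshoot. It is attained by changing only the right-hand side of the Lyapunov constraint.

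### 1.1 Related work and contribution

We use the setting of Didier et al. (2024), in particular their disturbance-corrected warmstart and the state-warmstart analysis that they adopt from Allan et al. (2017). Related Lyapunov constraints appear in Soloperto et al. (2020) and in Milios et al. (2024), who allow a time-varying decrease.

Several later works make filters less invasive. Saccani et al. (2026) permit transient increases of the Lyapunov function and obtain a strictly larger set of trajectories, for noise-free systems and square-summable proposals. Tatarenko and Bemporad (2026) show for receding-horizon games that the size of the correction decays exponentially. Pizarro Bejarano et al. (2023) and Autenrieb et al. (2026) change the objective of a safety filter to account for future corrections. In contrast to these works, we *i)* bound the total number of overrides, also under persistent small disturbances, and *ii)* prove a matching lower bound over all deterministic safe filters.

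Finitely many switches are a classical goal of switching adaptive control, see, e.g., Fu and Barmish (1986). The closest mechanism to ours is that of Lu and Mo (2022, 2023), who apply a fallback gain for a dwell time whenever a threshold is crossed. In the later paper, the threshold and the dwell time grow logarithmically with time, and a certainty-equivalent controller for a linear Gaussian system triggers the fallback finitely often almost surely. We instead *i)* keep hard constraints and a stability estimate for arbitrary proposals, *ii)* treat nonlinear systems and unknown controllers with memory, and *iii)* identify the optimal dwell times. Our threshold follows a max-type recursion in the spirit of Grüne (2002).

Finally, doubling an unknown duration, and the optimality of the resulting factor 4, are known from contract scheduling and online bidding, see Russell and Zilberstein (1991) and Chrobak et al. (2008). Our case $n=0$ uses these ideas. The new parts are the reduction of an arbitrary safe filter to a bidding strategy and the solution of the game with $n$ large disturbances. To our knowledge, its values
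$$c_0=4,\quad c_1=\tfrac{16}{3},\quad c_2=\tfrac{256}{39},\quad\dots,\quad c_n=n+\ln n+O(1)$$
have not appeared before. One filter attains all of them without knowing $n$.

Section 2 introduces the problem and Section 3 the filter. Section 4 proves stability and the matching override bounds. It also shows that finitely many overrides for all these controllers rule out a uniform exponential rate. Section 5 discusses the linear design and an example.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $(x,u)$ for stacked vectors. Bold letters are sequences, and $\|\mathbf w\|=\sup_k\|w_k\|$ for a disturbance sequence. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference.

## 2. Preliminaries

We study the system
$$x_{k+1}=f(x_k,u_k,w_k),\qquad w_k\in\mathcal W,\tag{1}$$
with constraints $(x_k,u_k)\in\mathcal Z$. The sets $\mathcal W$ and $\mathcal Z$ are compact, $0\in\mathcal W$ and $f(0,0,0)=0$. As in Didier et al. (2024), $w_k$ is measured after step $k$.

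A *controller* computes a proposal $p_k\in\mathbb R^{n_u}$ from $x_0,\dots,x_k$ and the earlier proposals, inputs and disturbances. A *filter* computes $u_k$ from the same data and $p_k$. Both are deterministic. A filter is *safe from* $x_0$ if the constraints hold for every controller and every disturbance sequence. Step $k$ is an *override* if $u_k\ne p_k$, and is *accepted* otherwise. We write $I_k$ for the number of overrides before time $k$, and $I$ for their total number.

To describe controllers that stabilize the system when left alone, fix $\lambda\in(0,1)$ and define
$$\begin{aligned}y_0&=\|x_0\|,& y_{k+1}&=\max\{\lambda y_k,\|x_{k+1}\|,\|w_k\|\},\\ y_{t,t}&=y_t,& y_{t,k+1}&=\max\{\lambda y_{t,k},\|w_k\|\},\quad k\ge t.\end{aligned}\tag{2}$$
Thus $y_t$ is the discounted size of the past at time $t$, and $y_{t,k}$ continues it using only the later disturbances. By induction, $y_{t',k}\le y_{t,k}$ for $t'\le t\le k$.

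**Definition 1 (Stabilizing controller).** Let $C\ge1$. A controller is *$(C,\lambda)$-stabilizing* if the following holds for all $t\le k$ and every trajectory of (1) that satisfies the constraints before time $t$. If steps $t,\dots,k-1$ are accepted and $y_{t,i}\le1/C$ for $t\le i\le k$, then
$$\|(x_k,p_k)\|\le C\,y_{t,k}.\tag{3}$$
The associated *settling time* is $\tau=\ln C/\ln(1/\lambda)$.

This is local exponential input-to-state stability (ISS), counted from any time at which control is handed over. The controller may be unsafe away from the origin.

By summing a geometric series, the definition holds for some $C$ for every Lipschitz state feedback that vanishes at the origin and renders (1) locally exponentially ISS with a rate below $\lambda$. The same is true for such dynamic feedbacks if their internal state is bounded by a multiple of $y_k$, as it is for delays and for linear filters of the state with poles of modulus below $\lambda$, started at rest. Integrators that wind up during overrides are excluded.

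## 3. Predictive stability filter with adaptive episodes

We first recall the ingredients of Didier et al. (2024). For a plan $\mathbf v=(v_0,\dots,v_{N-1})$, let $z_0=x$ and $z_{i+1}=f(z_i,v_i,0)$, and define
$$V(x,\mathbf v)=\sum_{i=0}^{N-1}l(z_i,v_i)+m(z_N),$$
$$\mathcal F=\{(x,\mathbf v)\mid (z_i,v_i)\in\Omega_i\text{ for }i<N,\ z_N\in\mathcal Z_f\}.$$
Warmstarts are generated by a shifted candidate $\xi_c$ and a terminal candidate $\xi_f$. The nominal successor cost is $V^+(x,\mathbf v)=V(z_1,\xi_c(z_1,\mathbf v,0))$.

**Assumption 1 (Regularity).** The maps $f$ and $\xi_c$ are locally Lipschitz, and $l$ and $m$ are positive definite quadratic forms.

**Assumption 2 (Robust design).**

1. The sets $\Omega_i\subseteq\mathcal Z$ and $\mathcal Z_f$ are compact neighborhoods of the origin.
2. If $(x,\mathbf v)\in\mathcal F$, $w\in\mathcal W$ and $x^+=f(x,v_0,w)$, then $(x^+,\xi_c(x^+,\mathbf v,w))\in\mathcal F$.
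3. $V^+(x,\mathbf v)\le V(x,\mathbf v)-l(x,v_0)$ on $\mathcal F$.
4. If $x\in\mathcal Z_f$, then $(x,\xi_f(x))\in\mathcal F$ and $V(x,\xi_f(x))\le m(x)$.

These are Lipschitz and quadratic versions of the usual robust MPC conditions. The warmstart $\xi(x^+,\mathbf v,w)$ equals $\xi_f(x^+)$ if $x^+\in\mathcal Z_f$ and this candidate costs no more than $\xi_c(x^+,\mathbf v,w)$. Otherwise it equals the latter. The extended state $s=(x,\tilde{\mathbf u})$ consists of the state and the warmstart, and we take it in
$$\mathcal S=\{(x,\tilde{\mathbf u})\in\mathcal F\mid V(x,\tilde{\mathbf u})\le m(x)\text{ if }x\in\mathcal Z_f\}.$$
By Assumption 2.4, every state that has a plan in $\mathcal F$ has a warmstart in $\mathcal S$.

Given a bound $\bar V$, the online problem is
$$\min_{\mathbf v}\ \|v_0-p\|^2\quad\text{s.t.}\quad(x,\mathbf v)\in\mathcal F,\quad V^+(x,\mathbf v)\le\bar V.\tag{4}$$
The filter of Didier et al. (2024) fixes $\rho\in[0,1)$ and always uses
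$$\bar V=D(s):=V(s)-(1-\rho)\,l(x,\tilde u_0).\tag{5}$$
The following is a quantitative form of estimates in that paper and in Allan et al. (2017).

**Proposition 1.** *Let Assumptions 1 and 2 hold. There are $L\ge1$, $r>0$ and $\theta\in(0,1)$ with the following properties.*

1. *If $s=(x,\tilde{\mathbf u})\in\mathcal S$, then $\|s\|/L\le\sqrt{V(s)}\le L\|x\|$.*
2. *If $s\in\mathcal S$, then $V^+(s)\le D(s)\le\theta^2V(s)$.*
3. *If $(x,\mathbf v)\in\mathcal F$, $w\in\mathcal W$ and $x^+=f(x,v_0,w)$, then $s^+=(x^+,\xi(x^+,\mathbf v,w))\in\mathcal S$ and $\sqrt{V(s^+)}\le\sqrt{V^+(x,\mathbf v)}+L\|w\|$.*
4. *If $\|(x,p)\|\le r$, then the test plan $\mathbf v=(p,0,\dots,0)$ satisfies $(x,\mathbf v)\in\mathcal F$ and $\sqrt{V^+(x,\mathbf v)}\le L\|(x,p)\|$.*

*Proof.* The set $\mathcal F$ is a compact neighborhood of the origin. The function $\sqrt V$ is a norm of the predicted trajectory, so it is locally Lipschitz and vanishes at the origin. Together with $V^+\le V$, this gives item 4.

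The lower bound in item 1 holds because $l$ is positive definite. The upper bound follows from $V(s)\le m(x)$ if $x\in\mathcal Z_f$. Otherwise $\|x\|$ is bounded away from zero, while $V$ is bounded on $\mathcal F$. Consequently $l(x,\tilde u_0)$ is at least a fixed positive multiple of $V(s)$ on $\mathcal S$, which with Assumption 2.3 gives item 2.

In item 3, $s^+\in\mathcal S$ follows from Assumptions 2.2 and 2.4 and the definition of $\xi$. Moreover, $V(s^+)\le V(x^+,\xi_c(x^+,\mathbf v,w))$. The square root of the right-hand side is Lipschitz on the compact set $\mathcal F\times\mathcal W$ and equals $\sqrt{V^+(x,\mathbf v)}$ at $w=0$. ∎

We call $\theta$ the *rate of the design*. The proposed filter normally replaces (5) by a looser bound $\mu(b)^2$, where
$$\mu(b)=\max\Big\{\theta b,\frac{b}{1+b}\Big\},\qquad b_{k+1}=\max\Big\{\mu(b_k),\sqrt{V(s_{k+1})},\sqrt{\|w_k\|}\Big\}.\tag{6}$$
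If a proposal is overridden nevertheless, the filter begins an *episode*, in which it returns to (5) for a number of steps. The episode lengths use the constants
$$c_{-1}=2,\qquad g_j=\frac{c_{j-1}}{c_{j-1}-1},\qquad c_j=c_{j-1}+g_j=c_{j-1}\,g_j.\tag{7}$$
Note that $c_0=4$ and $1<g_j\le2$. From $c_j=c_{j-1}+1+1/(c_{j-1}-1)$ we get $c_n\ge n+4$, and then $c_n\le n+4+\ln(1+n/2)$. Inserting both bounds into the recursion gives $c_n=n+\ln n+O(1)$.

**Algorithm 1.** Choose $s_0\in\mathcal S$ and set $b_0=\sqrt{V(s_0)}$, $T=1$ and $j=0$. For $k=0,1,\dots$:

1. Obtain $p_k$.
2. Solve (4) with $\bar V=D(s_k)$ if step $k$ has been marked *strict*, and with $\bar V=\mu(b_k)^2$ otherwise. Call the result $\mathbf v$.
3. If step $k$ is not strict and $v_0\ne p_k$, begin an episode:
   - If this is not the first episode, let $t_0$ and $h$ be the start and length of the preceding one. If $\|w_i\|>\theta^{2h}$ for some $t_0\le i<k$, set $j\leftarrow j+1$. Otherwise set $T\leftarrow h$.
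   - The new episode has start $k$ and length $h=g_jT$. Mark steps $k+1,\dots,k+\lfloor h\rfloor-1$ as strict.
4. Apply $u_k=v_0$ and measure $x_{k+1}$ and $w_k$.
5. Set $s_{k+1}=(x_{k+1},\xi(x_{k+1},\mathbf v,w_k))$ and update $b$ by (6).

Thus $j$ counts the failed handovers that a disturbance may explain, and $T$ records the longest episode that failed without such an explanation. The lengths double at first and grow more cautiously as $j$ increases.

The solver need not be optimal. We only require that it returns a feasible plan, and that $v_0=p_k$ whenever the test plan of Proposition 1.4 is feasible.

**Remark 1.** Since $b_k\ge\sqrt{V(s_k)}$, we have $D(s_k)\le\theta^2b_k^2\le\mu(b_k)^2$. At a given extended state, Algorithm 1 therefore admits every plan that the original filter admits.

## 4. Main theoretical results

We first show that the looser bound preserves robust stability. We then bound the number of overrides and prove that the bound cannot be improved.

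### 4.1 Stability and upper bound

**Theorem 1 (Robust asymptotic stability).** *Let Assumptions 1 and 2 hold. There are $\varepsilon,\Gamma>0$ such that, for every $s_0\in\mathcal S$, all proposals and all disturbances in $\mathcal W$, Algorithm 1 is recursively feasible, satisfies the constraints, and gives*
$$\frac{\|s_k\|}{L}\le b_k\le\max\Big\{\frac{b_0}{1+\varepsilon kb_0},\ \Gamma\sqrt{\|\mathbf w\|}\Big\},\qquad b_0\le L\|x_0\|.\tag{8}$$
*This holds for any choice of the episode lengths.*

*Proof.* If $s_k\in\mathcal S$, the warmstart is feasible for (4) by Proposition 1.2 and Remark 1. Every feasible plan gives $(x_k,u_k)\in\Omega_0\subseteq\mathcal Z$ and $s_{k+1}\in\mathcal S$. The first and last inequalities in (8) follow from Proposition 1.1.

Let $\bar b\ge1$ bound $\sqrt V$ on $\mathcal F$ and $\sqrt{\|w\|}$ on $\mathcal W$. Then $b_k\le\bar b$ for all $k$. With $2\varepsilon=(1-\theta)/(1+\bar b)$, we have $\mu(b)\le b-2\varepsilon b^2$ on $[0,\bar b]$. Write $\omega=\|\mathbf w\|$. Proposition 1.3 and Remark 1 give
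$$b_{k+1}\le\max\{\mu(b_k)+L\omega,\sqrt\omega\}.$$
If $L\omega\le\varepsilon b_k^2$, then $\mu(b_k)+L\omega\le b_k-\varepsilon b_k^2\le b_k/(1+\varepsilon b_k)$. Otherwise $\mu(b_k)+L\omega\le\Gamma\sqrt\omega$ with $\Gamma=\sqrt{L/\varepsilon}+L\bar b\ge1$. In both cases
$$b_{k+1}\le\max\{b_k/(1+\varepsilon b_k),\Gamma\sqrt\omega\},$$
and (8) follows by induction. ∎

The next proposition shows that an episode slightly longer than the settling time ends the overrides until a large disturbance occurs.

**Proposition 2.** *Let Assumptions 1 and 2 hold and let $\lambda\in[\theta,1)$. There is $\kappa\ge2$, depending only on the design and on $\lambda$, such that the following holds for every $(C,\lambda)$-stabilizing controller, with*
$$T^*=\tau+\kappa\ln(2+\tau).\tag{9}$$
*If an episode with start $t_0$ and length $h\ge T^*$ is followed by an episode with start $k$, then $\|w_i\|>\theta^{2h}$ for some $t_0\le i<k$.*

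*Proof.* Suppose that $\|w_i\|\le\theta^{2h}$ for $t_0\le i<k$. Let $t=t_0+\lfloor h\rfloor\le k$, so that steps $t,\dots,k-1$ are accepted. We write $\lesssim$ for an inequality up to a factor that depends only on the design and on $\lambda$.

Let $\eta_i=\max\{\|x_i\|,\|w_{i-1}\|\}$ with $w_{-1}=0$, so that $y_t=\max_{i\le t}\lambda^{t-i}\eta_i$. By (6), $b_{i+1}\ge b_i/(1+b_i)$ and $b_{i+1}\ge\sqrt{\|w_i\|}$. Together with $\|x_i\|\le Lb_i$, $b_i\le\bar b$ and $\theta\le\lambda$, this gives
$$b_i\lesssim(1+i'-i)\,b_{i'}\ \ (i\le i'),\qquad\eta_i\lesssim b_i,\qquad\|w_i\|\le\lambda^hb_{i+1}\ \ (t_0\le i<k).\tag{10}$$

We bound the terms of $y_t$ in two cases.

*Case I: $i\le t_0+1$.* Here $t-i\ge\lfloor h\rfloor-1$, and hence
$$\lambda^{t-i}\eta_i\lesssim(1+t-i)\lambda^{t-i}b_t\lesssim h\lambda^hb_t.$$

*Case II: $t_0+1<i\le t$.* Steps $t_0+1,\dots,i-1$ are strict, so items 1–3 of Proposition 1 give
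$$\eta_i\lesssim\theta^{i-t_0-1}b_{t_0+1}+\max_{t_0<i'<i}\|w_{i'}\|.$$
By (10), $b_{i'}\lesssim hb_t$ for $t_0<i'\le t$. Therefore
$$\lambda^{t-i}\eta_i\lesssim(\lambda^{t-t_0-1}+\lambda^h)\,hb_t\lesssim h\lambda^hb_t.$$

We conclude that $y_t\lesssim h\lambda^hb_t$. For $t\le i\le k$, the quantity $y_{t,i}$ is the maximum of $\lambda^{i-t}y_t$ and the terms $\lambda^{i-1-i'}\|w_{i'}\|$ with $t\le i'<i$. Since $(1+d)\lambda^d$ is bounded for $d\ge0$, (10) yields a constant $M_0$ with
$$y_{t,i}\le M_0h\lambda^hb_i,\qquad t\le i\le k.$$

Write $h=\tau+a$. Then $Ch\lambda^h=(\tau+a)\lambda^a\lesssim(2+\tau)\lambda^{a/2}$. We can thus choose $\kappa$ such that $h\ge T^*$ implies
$$CM_0h\lambda^h\le\min\{1/\bar b,\ r/\bar b,\ \theta/L\}.$$
Definition 1 now applies and gives $\|(x_k,p_k)\|\le\min\{r,\theta b_k/L\}$. By Proposition 1.4 and $\theta b_k\le\mu(b_k)$, the test plan is feasible at step $k$. This step is therefore accepted, a contradiction. ∎

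**Theorem 2 (Override bound).** *Let Assumptions 1 and 2 hold, let $\lambda\in[\theta,1)$, and let the controller be $(C,\lambda)$-stabilizing. Let $T^*$ be given by (9), and suppose that at most $n$ disturbances have norm larger than $\delta=\theta^{4T^*}$. Then, for every $s_0\in\mathcal S$, Algorithm 1 satisfies*
$$I\le c_nT^*.$$
*If all episode lengths are instead set to $T^*$, then $I\le(n+1)T^*$.*

*Proof.* Every override belongs to an episode, and an episode of length $h$ has $\lfloor h\rfloor$ steps. It suffices to bound the sum of the lengths.

Initially $T=1\le T^*$. By Proposition 2, the update $T\leftarrow h$ occurs only if $h<T^*$. Hence $T\le T^*$ and $h\le2T^*$ at all times. Each increment of $j$ is thus caused by a disturbance of norm larger than $\theta^{2h}\ge\delta$. The time intervals inspected in step 3 are disjoint, so $j\le n$.

Let $\Sigma$ be the total length of all episodes before the current one. We claim that
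$$\Sigma\le c_{j-1}T.\tag{11}$$
This holds for the first episode. If it holds for the current one, whose length is $h=g_jT$, then the two expressions for $c_j$ in (7) give
$$\Sigma+h\le(c_{j-1}+g_j)T=c_jT=c_{j-1}h.\tag{12}$$
The bound $c_jT$ is (11) after the update $j\leftarrow j+1$, and the bound $c_{j-1}h$ is (11) after the update $T\leftarrow h$. This proves the claim. By (12), every partial sum of the lengths is at most $c_jT\le c_nT^*$.

With the fixed length $T^*$, Proposition 2 assigns a separate disturbance of norm larger than $\delta$ to every episode after the first. There are then at most $n+1$ episodes. ∎

As $C\to\infty$, we have $T^*=(1+o(1))\tau$ and $\delta=C^{-4\ln\theta/\ln\lambda-o(1)}$. Disturbances below $\delta$ may persist forever. Algorithm 1 uses none of $C$, $\lambda$, $\delta$ and $n$. A controller with a rate $\lambda<\theta$ is also $(C,\theta)$-stabilizing, so it too is overridden finitely often under the conditions of the theorem for $\lambda=\theta$.

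### 4.2 Lower bound

We now consider an arbitrary safe filter. It need not be predictive or stabilizing.

**Assumption 3 (Nondegeneracy).** The map $(x,u)\mapsto f(x,u,0)$ is differentiable at the origin, with Jacobians $A$ and $B\ne0$. The set $\mathcal W$ contains some $\bar w\ne0$.

Let $t(k)$ be the time just after the last override before $k$, with $t(k)=0$ if there is none. The following controllers add a probing signal of adjustable size $q_k$ to a stabilizing feedback.

**Proposition 3.** *Let Assumptions 1–3 hold and let $\lambda\in(\theta,1)$. There are a matrix $K$, a map $\chi:[0,\infty)\to\mathbb R^{n_u}$ and $C_0\ge1$ such that every controller of the form*
$$p_k=Kx_k+\chi(q_k),\qquad q_k\ge0,\tag{13}$$
*has the following properties.*

1. *If a safe filter accepts step $k$, then $q_k\le\lambda\max\{\|x_k\|,\|x_{k+1}\|,\|w_k\|\}\le y_{k+1}$.*
2. *If $M\ge1$ and $q_k\le My_{t(k),k}$ on every trajectory, then the controller is $(C_0M,\lambda)$-stabilizing.*

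*Proof.* We first construct $K$. Let $\psi\ne0$ satisfy $\psi^*A=\nu\psi^*$ and $\psi^*B=0$, and take a real $\hat x$ with $\psi^*\hat x\ne0$. Start at $x_0=\epsilon\hat x\in\mathcal Z_f$ and always apply the warmstart, with $w=0$. Proposition 1 gives $\|(x_k,u_k)\|\le L^2\theta^k\epsilon\|\hat x\|$. For fixed $k$, differentiability gives $\psi^*x_k=\epsilon\nu^k\psi^*\hat x+o(\epsilon)$. Letting $\epsilon\to0$ and then $k\to\infty$ shows that $|\nu|\le\theta$. All uncontrollable eigenvalues thus have modulus at most $\theta$, and we can choose $K$ such that $A+BK$ has spectral radius below $\lambda$.

Take a unit vector $e$ with $Be\ne0$, and $a_0>0$ such that $\|f(0,ae,0)\|\ge a\|Be\|/2$ for $a\in[0,a_0]$. By Lipschitz continuity, there is $\Lambda_1>0$ such that
$$a\le\Lambda_1\lambda\max\{\|x\|,\|f(x,Kx+ae,w)\|,\|w\|\}$$
whenever $a\in[0,a_0]$, $(x,Kx+ae)\in\mathcal Z$ and $w\in\mathcal W$. Choose $\Lambda_2\ge\Lambda_1$ with $\Lambda_2a_0/\Lambda_1>\max_{\mathcal Z}\|u-Kx\|$. Set $\chi(q)=\Lambda_1qe$ if $\Lambda_1q\le a_0$, and $\chi(q)=\Lambda_2qe$ otherwise. In the second case the proposal violates the constraints and cannot be accepted. In the first case the displayed inequality and (2) give item 1.

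For item 2, there are a norm $|\cdot|$ and constants $\lambda'\in(0,\lambda)$, $\Lambda_3$ and $r_1>0$ such that
$$|f(x,Kx+v,w)|\le\lambda'|x|+\Lambda_3(\|v\|+\|w\|)\quad\text{if }|x|,\|v\|,\|w\|\le r_1.\tag{14}$$
Choose $\Lambda_4$ such that $|x|\le\Lambda_4\|x\|$ and $(\lambda'\Lambda_4+\Lambda_2\Lambda_3)/\lambda+\Lambda_3\le\Lambda_4$. Let $C_0\ge\max\{1,\Lambda_2,\Lambda_4\}/r_1$.

Take $t\le k$ as in Definition 1 with $C=C_0M$. For $t\le i\le k$ we have $t(i)\le t$, and hence $\|\chi(q_i)\|\le\Lambda_2My_{t,i}$. We claim that $|x_i|\le\Lambda_4My_{t,i}$. This is true for $i=t$. If it is true for some $i<k$, then (14) applies because $My_{t,i}$ and $My_{t,i+1}$ are at most $1/C_0$. The claim for $i+1$ follows from $y_{t,i}\le y_{t,i+1}/\lambda$, $\|w_i\|\le y_{t,i+1}$ and the choice of $\Lambda_4$. The bounds on $x_k$ and $\chi(q_k)$ give (3) after enlarging $C_0$ independently of $M$. ∎

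Fix a filter that is safe from $x_0\ne0$, and let $\bar y$ bound $\|x\|$ on $\mathcal Z$ and $\|w\|$ on $\mathcal W$. Define the *margin* $d_k$ and the constant $d^*$ by
$$y_k=\bar y\lambda^{d_k},\qquad\min\{\|x_0\|,\|\bar w\|\}=\bar y\lambda^{d^*}.$$
Safety and (2) imply
$$d_k\ge0,\qquad d_{k+1}\le d_k+1,\qquad d_0\le d^*,\qquad d_{k+1}\le d^*\text{ if }w_k=\bar w.\tag{15}$$
An override thus gains at most one unit of margin, and the disturbance $\bar w$ resets the margin to at most $d^*$.

We use a controller that becomes bolder each time it is obeyed. For a constant $\Delta>0$ with $\Delta^2>d^*$, take (13) with
$$\sigma_k=\Delta^2+\Delta\,(k-I_k),\qquad q_k=\lambda^{-(\sigma_k+\Delta)}\,y_{t(k)}.\tag{16}$$
We will cap $\sigma_k$ later to make the controller stabilizing. By Proposition 3.1, every accepted step $k$ satisfies
$$0\le d_{k+1}\le d_{t(k)}-\sigma_{k+1}.\tag{17}$$

**Proposition 4.** *In this setting, suppose that a time $t_0$ satisfies $t(t_0)=t_0$, $d_{t_0}\le d^*$ and $I_{t_0}-d_{t_0}\ge c\,\sigma_{t_0}$, and that $w_k=0$ for $k\ge t_0$. Let either*

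- *$c=-1$ and $0<\gamma<4$, or*
- *$c\ge2$ and $0<\gamma<c^2/(c-1)$.*

*Then there is $t>t_0$ such that step $t-1$ is an override and $I_t\ge\gamma\sigma_t$.*

*Proof.* Suppose there is no such $t$. By (17) and $d^*<\Delta^2$, step $t_0$ is an override. Call a maximal block of consecutive accepted steps after $t_0$ a *run*. Every run is finite by (17). There are infinitely many runs, since otherwise $I_t\to\infty$ while $\sigma_t$ stays bounded.

Let $t_i$ be the first step of the $i$-th run, let $a_i$ be the value of $\sigma$ just after that run, and set $a_0=\sigma_{t_0}$. Then $\sigma_{t_i}=a_{i-1}<a_i$. By (15), $I_k-d_k$ does not decrease at an override. By (17), it increases by at least $a_i$ over the $i$-th run. Just after that run, the number of overrides is still $I_{t_i}$ and the margin is nonnegative. Since step $t_i-1$ is an override, we obtain
$$\Sigma_i:=ca_0+a_1+\dots+a_i\le I_{t_i}<\gamma a_{i-1},\qquad i\ge1.$$

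Put $R_i=\Sigma_i/a_i$ with $R_0=c$, and let $g=a_i/a_{i-1}$. Then $R_{i-1}+g<\gamma$ and $R_i=1+R_{i-1}/g$. If $R_{i-1}\ge0$, it follows that
$$R_i\ge\frac{\gamma}{\gamma-R_{i-1}}=R_{i-1}+\frac{P(R_{i-1})}{\gamma-R_{i-1}},\qquad P(R)=R^2-\gamma R+\gamma.$$

*Case I: $c=-1$.* Here $R_1>0$, and $P\ge\gamma-\gamma^2/4>0$ everywhere.

*Case II: $c\ge2$.* Here $P(c)>0$. Moreover, $\gamma<c^2/(c-1)\le2c$, so $P$ increases on $[c,\infty)$.

In both cases, from $i=1$ on, $R_i$ grows by at least a fixed positive amount per run. This contradicts $R_i<\gamma$. ∎

**Theorem 3 (Optimality).** *Let Assumptions 1–3 hold, and let $\lambda\in(\theta,1)$ and $n\ge0$. Consider any deterministic filter that is safe from $x_0\ne0$.*

1. *For every $\epsilon>0$, there are arbitrarily large $C$ for which some $(C,\lambda)$-stabilizing controller and some disturbance sequence with at most $n$ nonzero entries give $I\ge(c_n-\epsilon)\tau$.*
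2. *For every $C\ge C_0$, some such controller and disturbance sequence give $I\ge(n+1)(\tau-\kappa')$, where $\kappa'$ does not depend on the filter, $C$ or $n$.*

*Proof.* Let $\tau_0=\ln C_0/\ln(1/\lambda)$ and $\Phi(c)=c^2/(c-1)$.

For item 1, continuity of $\Phi$ allows us to choose $\gamma_0\in(2,4)$ and $\gamma_{i+1}\in(2,\Phi(\gamma_i))$ such that $\gamma_n>c_n-\epsilon/2$. Take $\Delta\ge\tau_0$ so large that $\Delta^2>d^*$ and that $\gamma_i'=\gamma_i-d^*/\Delta^2$ satisfies $\gamma_i'\ge2$ and $\gamma_{i+1}<\Phi(\gamma_i')$ for $i<n$.

Run the controller (16) without disturbances. Proposition 4 with $t_0=0$ and $c=-1$ gives an override at some step $t-1$ with $I_t\ge\gamma_0\sigma_t$. If $n\ge1$, change $w_{t-1}$ to $\bar w$. By causality, the proposals and inputs before time $t$ are unchanged, and so are $I_t$ and $\sigma_t$. Now
$$t(t)=t,\qquad d_t\le d^*,\qquad I_t-d_t\ge\gamma_0'\sigma_t.$$
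Proposition 4 thus applies again from time $t$, with $c=\gamma_0'$ and $\gamma=\gamma_1$. After $n$ such changes, we reach a time $t$ with $I_t\ge\gamma_n\bar\sigma$, where $\bar\sigma=\sigma_t\ge\Delta^2$.

Modify the controller by setting $q_k=0$ whenever $\sigma_k>\bar\sigma$. This does not change the trajectory up to time $t$. On any trajectory, $\sigma_k\le\bar\sigma$ implies $k-t(k)\le\bar\sigma/\Delta$. Since $\Delta\le\bar\sigma/\Delta$ and $y_{t(k),k}\ge\lambda^{k-t(k)}y_{t(k)}$, we have
$$q_k\le\lambda^{-(1+2/\Delta)\bar\sigma}\,y_{t(k),k}.$$
By Proposition 3.2, the modified controller is $(C,\lambda)$-stabilizing with
$$\Delta^2\le\tau=(1+2/\Delta)\bar\sigma+\tau_0\le(1+3/\Delta)\bar\sigma.$$
Hence $I\ge\gamma_n\tau/(1+3/\Delta)$, and item 1 follows by taking $\Delta$ large.

For item 2, let $\sigma=\tau-\tau_0$ and $\kappa'=\tau_0+d^*$. We may assume that $\sigma>d^*$. The controller (13) with $q_k=\lambda^{-\sigma}y_{t(k),k}$ is $(C,\lambda)$-stabilizing. By Proposition 3.1, a step with $t(k)=k$ can be accepted only if $d_k\ge\sigma$. By (15), the first $\lceil\sigma-d^*\rceil$ steps are therefore overrides. Applying $\bar w$ at the last of these steps restarts the argument, and we do so $n$ times. ∎

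Theorems 2 and 3 together answer our question.

**Corollary 1 (Minimax number of overrides).** *Let Assumptions 1–3 hold, let $\lambda\in(\theta,1)$, and let $x_0\ne0$ have a plan in $\mathcal F$. For a filter $\Pi$, let $\mathcal I_n(\Pi,C)$ be the supremum of $I$ over all $(C,\lambda)$-stabilizing controllers and all disturbance sequences with at most $n$ entries of norm larger than $\delta$. Then, over the deterministic filters that are safe from $x_0$,*
$$\min_\Pi\ \limsup_{C\to\infty}\frac{\mathcal I_n(\Pi,C)}{\tau}=c_n,\qquad\lim_{C\to\infty}\ \inf_\Pi\frac{\mathcal I_n(\Pi,C)}{\tau}=n+1.$$
*Algorithm 1 attains the first minimum for all $n$ and all $\lambda\in(\theta,1)$ simultaneously.*

The constants do not depend on the system, the horizon or the costs. Since the lower bound uses only constraint satisfaction, guaranteeing robust stability as well costs no further overrides to leading order in the worst case.

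There is a different cost. Under our assumptions, Proposition 1 shows that the original filter is exponentially ISS with a linear gain, whereas (8) has decay of order $1/k$ and a square-root gain. A loss of both kinds is unavoidable.

**Proposition 5.** *Let Assumptions 1–3 hold. Consider a filter that is safe from $x_0\ne0$ and overrides each stabilizing controller finitely often whenever $\|\mathbf w\|$ is below a positive, controller-dependent bound. Suppose that it guarantees*
$$\|x_k\|\le\beta(k)+\gamma_w(\|\mathbf w\|)$$
*for all controllers, where $\beta$ decreases to zero and $\gamma_w(0)=0$. Then $\beta(k)^{1/k}\to1$, and $\gamma_w(\|w\|)/\|w\|\to\infty$ along every sequence in $\mathcal W\setminus\{0\}$ that tends to zero.*

*Proof.* For any $\lambda\in(\theta,1)$ and $M\ge1$, the controller (13) with $q_k=My_{0,k}$ is stabilizing by Proposition 3.2. For small disturbances it is thus eventually accepted at every step. With $\mathbf w=0$, Proposition 3.1 gives $\beta(k)\ge\lambda^k\|x_0\|$ for all large $k$. With a sufficiently small constant disturbance $w\ne0$, it gives $\max\{\|x_k\|,\|x_{k+1}\|\}\ge M\|w\|$ for all large $k$, and hence $\gamma_w(\|w\|)\ge M\|w\|$. Both claims follow because $\lambda$ and $M$ are arbitrary. ∎

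**Remark 2.** The worst case in Corollary 1 ranges over all controllers in Definition 1, including those that react to being overridden. We do not claim optimality for narrower classes such as static linear feedback, for rates $\lambda\le\theta$, or among randomized filters.

## 5. Linear filter design and example

### 5.1 Design for linear systems

Let $f(x,u,w)=Ax+Bu+w$ and $\mathcal Z=\mathcal X\times\mathcal U$, with polytopes $\mathcal X$, $\mathcal U$ and $\mathcal W$. Like Didier et al. (2024), we use the tightening of Chisci et al. (2001). Choose $K_f$ such that $A_f=A+BK_f$ is Schur, and a robustly invariant polytope $\mathcal X_f\subseteq\mathcal X$ for $x^+=A_fx+w$ with $K_f\mathcal X_f\subseteq\mathcal U$. Set
$$\mathcal E_i=\bigoplus_{j<i}A_f^j\mathcal W,\qquad\Omega_i=(\mathcal X\ominus\mathcal E_i)\times(\mathcal U\ominus K_f\mathcal E_i),\qquad\mathcal Z_f=\mathcal X_f\ominus\mathcal E_N.$$
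Take $l=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and $m=\|x\|_P^2$ with
$$A_f^\top PA_f-P=-(Q+K_f^\top RK_f).$$
The $i$-th entry of $\xi_c$ is $v_{i+1}+K_fA_f^iw$, where $v_N=K_fz_N$, and the $i$-th entry of $\xi_f(x)$ is $K_fA_f^ix$.

Suppose that the tightened sets are neighborhoods of the origin. Then Assumptions 1 and 2.1 hold. Assumption 2.2 is the feasibility of the shifted candidate shown by Chisci et al. (2001). The Lyapunov equation gives $V^+=V-l$ and $V(x,\xi_f(x))=m(x)$. Robust invariance gives $\{A_f^ix\}\oplus\mathcal E_i\subseteq\mathcal X_f$ for $x\in\mathcal Z_f$, so $\xi_f(x)$ is feasible. Thus Assumptions 2.3 and 2.4 hold as well. Problem (4) remains a convex program with one quadratic constraint, and Algorithm 1 adds only scalar updates.

### 5.2 A deadbeat controller that is overridden forever

Consider $x^+=u+w$ in $\mathbb R^2$ with $Q=\operatorname{diag}(1,4)$, any $R\succ0$ and any horizon. The LQR design is $K_f=0$ and $P=Q$. Let $\mathbf w=0$, let $x_0=(\epsilon,0)$ with a small $\epsilon>0$, and solve (4) to optimality. The controller is
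$$p_k=a_k\,(1,1),\qquad a_k=5\big(x_k^{(1)}-x_k^{(2)}\big).$$
Left alone, it reaches the origin in two steps.

Near the origin the warmstart is zero, and (4) projects $p_k$ onto the ellipse $\|u\|_Q\le r_k$, where $r_k^2=\bar V$. Suppose that $a_k\ge2r_k>0$. Then step $k$ is an override, and for a multiplier $\nu>0$,
$$u_k=a_k\Big(\frac1{1+\nu},\frac1{1+4\nu}\Big),\qquad\|u_k\|_Q=r_k.$$
From $u_k^{(1)}\le r_k$ we get $\nu\ge1$, and so $u_k^{(2)}\le\frac25u_k^{(1)}$. This implies $u_k^{(1)}\ge5r_k/\sqrt{41}$ and
$$a_{k+1}\ge3u_k^{(1)}\ge15r_k/\sqrt{41}>2r_k.$$
By induction, *every* step is an override whenever the radii are positive and nonincreasing with $r_0\le\epsilon$.

The original filter has $r_k=\sqrt\rho\,\|x_k\|_Q$. For every $\rho\in(0,1)$ it therefore intervenes forever, and $\|x_k\|_Q=\rho^{k/2}\epsilon$. Increasing $\rho$ only slows convergence. The same induction shows that the looser bound (6) would also intervene forever if it were used without episodes.

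Now apply Algorithm 1 with $\rho=1/4$. Evaluating the projection in the limit $\epsilon\to0$ gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $r_k/\epsilon$ | 1 | 1/2 | 1 | 1/2 | 1/4 | 1/8 | 1 | 1 |
| $a_k/\epsilon$ | 5 | 3.09 | 1.57 | 2.35 | 1.54 | 0.79 | 0.39 | 0 |

A step is accepted when $\sqrt5\,a_k\le r_k$. The first episode, of length 2, is too short, and the second, of length 4, suffices. After six overrides the controller is left alone, and $x_8=0$.

## 6. Conclusion

We have determined, to leading order, how often a deterministic safe filter must override an unknown exponentially stabilizing controller with fading memory, for rates slower than that of the underlying MPC design. With $n$ large disturbances, the worst case is $c_n=n+\ln n+O(1)$ settling times, compared with $n+1$ if the controller's overshoot and rate are known. A predictive stability filter attains these values by alternating between two bounds in its Lyapunov constraint, and it remains safe and robustly asymptotically stable for arbitrary proposals. The corresponding questions for randomized filters and for controllers with integral action remain open.
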